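\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf
Learning Optimal Stable Matches by Counting Rejections
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Shah, Ferguson, and Marden showed that the proposers in a two-sided market can learn their optimal stable match with arbitrarily high probability, even if they do not know their own preferences and observe only their own payoffs. How much machinery does this fact require? We show that one pigeonhole count is enough. In a market with $m$ acceptors, let each proposer treat unknown acceptors as ideal and always propose to the best-looking acceptor who has rejected them fewer than $m$ times. We prove that in every market this rule reaches the proposer-optimal stable match in polynomial time and stays there. The rule needs no randomness, tuning, common clock, or knowledge of the number of proposers. The proof is one short lemma applied twice, and it uses no outside result, not even the Gale--Shapley theorem.
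\end{abstract}

\section{Introduction}

When should a rejection be believed? Suppose that firms (the \textit{proposers}) make offers to workers (the \textit{acceptors}), and that each worker keeps the best offer in hand. If the firms know their preferences, Gale and Shapley \cite{gale} showed that every rejection may be taken as final. When each firm simply moves down its ranking, the market ends at a \textit{stable match}, and indeed at the one that all firms like best.

The situation changes when a firm discovers the value of a worker only by hiring them. An offer may now lose to a rival who is merely trying the worker out and will leave the next day. A firm that believes this rejection may abandon the very partner it should have had.

Shah, Ferguson, and Marden \cite{shah} showed that the proposer-optimal stable match can nevertheless be learned without communication, with probability as close to one as desired. They analyze a randomized trial-and-error rule by combining resistance trees for perturbed Markov chains \cite{young}, two-phase best response dynamics \cite{ackermann}, and rotations in the lattice of stable matches. Other game-theoretic rules for learning stable matches are given in \cite{etesami, shah2}.

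The multi-armed bandits literature avoids misleading rejections by keeping learning and matching apart. Liu, Mania, and Jordan \cite[Sec.~4]{liu} let the proposers explore at random for a preset time and then run the Gale--Shapley algorithm together. Later algorithms explore on a round-robin schedule \cite{basu, kong}, and Chen, Gao, and Zhang \cite{chen} replace the common clock by a synchronization protocol. The learning guarantees in these papers are cumulative bounds for noisy payoffs. Still, the scheme of \cite{liu}, adapted to exact payoffs, is the shortest earlier route we know to the theorem of \cite{shah}. One fixes an exploration time according to the size of the market and the target probability, bounds the chance that some pair has not yet been matched by then, and invokes the Gale--Shapley theorem.

Here we remove the separate exploration stage along with its analysis. We show that an optimistic proposer may safely believe the \textbf{$m$-th rejection} from any acceptor, where $m$ is the number of acceptors, whether or not the other proposers have finished learning. A \textbf{single counting lemma} then yields both stability and optimality. The complete argument is about as long as the classical proof for known preferences, and it replaces that proof instead of calling on it.

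The ingredients of the rule are familiar. Optimistic initial estimates are a textbook device \cite[Sec.~2.6]{sutton}. Basu, Sankararaman, and Sankararaman \cite{basu} combine optimism with the ``local deletion'' of an acceptor after many rejections, as part of a phased algorithm with communication rounds for a class of markets with a unique stable match. Proving optimality by examining the first stable pair to be lost is the idea of Gale and Shapley \cite{gale}. What we add is the count showing that the fixed threshold $m$ works, unaided, in every market.

Section \ref{section:model} recalls the model of \cite{shah}, and Section \ref{section:results} states the theorem. Sections \ref{section:rule} and \ref{section:simulation} define and illustrate the rule. The proof is in Section \ref{section:proofs}.

\section{Model}\label{section:model}

\subsection{Market Model}

A market $\mathbf{M}$ has proposers $\mathbf{P} = \{P_1, \dots, P_n\}$ and acceptors $\mathbf{A} = \{A_1, \dots, A_m\}$, where $n, m \geq 1$ are arbitrary. We use $P, Q$ for generic proposers and $A, B$ for generic acceptors. Preferences are injective functions
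\begin{equation*}
O_P : \mathbf{A} \cup \{\emptyset\} \to [0,1], \qquad O_A : \mathbf{P} \cup \{\emptyset\} \to [0,1]
\end{equation*}
that vanish at $\emptyset$. Thus there are no ties, and any partner is better than none. For an agent $X$, we write $Y \succ_X Z$ if $O_X(Y) > O_X(Z)$, and $Y \succeq_X Z$ if $O_X(Y) \geq O_X(Z)$.

\subsection{Game Model}

A \textit{match} $\mu$ is a set of disjoint proposer-acceptor pairs. The partner of agent $X$ is $\mu_X$, with $\mu_X = \emptyset$ if $X$ has none. In the game, each proposer $P$ picks an action $a_P \in \mathbf{A} \cup \{\emptyset\}$, that is, proposes to one acceptor or stays single. Every acceptor who receives proposals accepts the best of them and rejects the rest. The accepted proposals form a match $\mu$, and $P$ earns the \textit{utility} $u_P = O_P(\mu_P)$. In particular, a proposal was accepted exactly when it earned positive utility.

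A pair $(P, A)$ \textit{blocks} $\mu$ if $A \succ_P \mu_P$ and $P \succ_A \mu_A$, and $\mu$ is \textit{stable} if no pair blocks it. A stable match $\mu^*$ is the \textit{proposer-optimal stable match} (POSM) if $\mu^*_P \succeq_P \nu_P$ for every proposer $P$ and every stable match $\nu$. Since there are no ties, at most one match has this property. Its existence \cite{gale} will also follow from our proof.

\section{Learning Model and Main Result}\label{section:results}

The game is repeated at timesteps $t = 1, 2, \dots$, with actions $a_P^t$, utilities $u_P^t$, and resulting match $\mu^t$. As in \cite{shah}, a \textit{learning rule} is a map $\Gamma$ that gives the probability distribution $p_P^t$ of a proposer's next action in terms of their own history and action set:
\begin{equation}\label{eq:rule}
p_P^t = \Gamma(a_P^1, u_P^1, \dots, a_P^{t-1}, u_P^{t-1}; \mathbf{A} \cup \{\emptyset\}).
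\end{equation}
Such a rule has access to $m$, but not to $n$, to the preference functions, or to the play of others. The question is the following.

\smallskip

\emph{Can a rule with so little information lead every market to its POSM?}

\smallskip

\begin{theorem}\label{thm:main}
There is a deterministic learning rule $\Gamma$ of the form \eqref{eq:rule} such that, in every market $\mathbf{M}$ whose proposers all follow $\Gamma$,
\begin{equation*}
\mu^t = \mu^* \qquad \text{for all } t > nm(m+1).
\end{equation*}
\end{theorem}

Theorem 1 of \cite{shah} asserts that for each market and each $p \in [0,1)$, some rule of the form \eqref{eq:rule} achieves $\Pr[\mu^t = \mu^*] \geq p$ for all large $t$. Theorem \ref{thm:main} contains this statement, again with no restriction on the sizes of the two sides or on the preferences. In addition, one rule serves for all markets, the probability is one, and the time is explicit.

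\section{Description of Learning Rule}\label{section:rule}

The \textit{state} of proposer $P$ consists of two numbers for each acceptor $A$:
\begin{itemize}
\item an \textit{estimate} $v_P(A)$, initially $+\infty$;
\item a \textit{rejection count} $r_P(A)$, initially $0$.
\end{itemize}
The \textit{list} of $P$ is $L_P = \{A \in \mathbf{A} : r_P(A) < m\}$. At each timestep, $P$ acts according to Algorithm \ref{alg:action}, observes their utility, and applies Algorithm \ref{alg:state}.

\begin{algorithm}
\caption{Action selection rule}\label{alg:action}
\begin{algorithmic}
\If{$L_P$ is empty}
    \State stay single
\Else
    \State propose to the $A \in L_P$ with the largest $v_P(A)$,
    \State breaking ties toward the lowest index
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{State update rule, after a proposal to $A$}\label{alg:state}
\begin{algorithmic}
\If{$u_P > 0$}
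    \State $v_P(A) \gets u_P$
\Else
    \State $r_P(A) \gets r_P(A) + 1$
\EndIf
\end{algorithmic}
\end{algorithm}

The state is a function of the proposer's own history, so the rule has the form \eqref{eq:rule}. We say that the pair $(P, A)$ is \textit{dropped} at the timestep in which $A$ rejects $P$ for the $m$-th time. After that timestep, $A$ is off the list of $P$ for good.

\section{Simulation}\label{section:simulation}

Since the rule is deterministic, a run can be traced by hand. Take $n = 3$ and $m = 2$, with preferences
\begin{align*}
P_1 &: A_2 \succ A_1, & A_1 &: P_1 \succ P_2 \succ P_3, \\
P_2, P_3 &: A_1 \succ A_2, & A_2 &: P_2 \succ P_1 \succ P_3.
\end{align*}
The actions are as follows, with accepted proposals underlined.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccccc}
$t$ & $1$ & $2$ & $3$ & $4$ & $\geq 5$ \\ \hline
$P_1$ & $\underline{A_1}$ & $\underline{A_2}$ & $A_2$ & $\underline{A_2}$ & $\underline{A_2}$ \\
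$P_2$ & $A_1$ & $\underline{A_1}$ & $\underline{A_2}$ & $\underline{A_1}$ & $\underline{A_1}$ \\
$P_3$ & $A_1$ & $A_1$ & $A_2$ & $A_2$ & $\emptyset$
\end{tabular}
\end{center}
Each of $P_1$ and $P_2$ is rejected once by their favorite because of a rival who is only passing through. Both persist, and play settles at the POSM. Had the proposers believed the first rejection, play would have settled at the other stable match, $\{(P_1, A_1), (P_2, A_2)\}$.

More generally, no threshold $k$ with $1 \leq k < m$ can replace $m$. Let $n = m$, let $A_1$ rank $P_1 \succ \dots \succ P_m$, and give the proposers distinct favorites, that of $P_m$ being $A_1$. The POSM matches every proposer to their favorite. However, at each timestep $s \leq k$, the proposers $P_s, \dots, P_m$ all propose to $A_1$, so $(P_m, A_1)$ would be dropped.

\section{Conclusion}

To handle unknown preferences, the Gale--Shapley procedure needs only two changes: proposers should start out optimistic, and they should give up on an acceptor after $m$ rejections instead of one. This recovers the theorem of \cite{shah} with exact convergence in finite time.

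Our argument concerns that theorem, and does not analyze the particular dynamics of \cite{shah}. Those dynamics experiment forever and are designed to forget their initial state. Our rule starts from an empty history and never revisits a dropped pair, so it need not recover from corrupted memory or from the departure of a rival. Neither event occurs in the model above; see \cite{chen} for markets with departures.

\section{Proof of Theorem}\label{section:proofs}

Section \ref{subsection:count} proves the counting lemma, and Section \ref{subsection:proof} deduces Theorem \ref{thm:main}. Both use the fact, immediate from Algorithm \ref{alg:state}, that estimates are optimistic:
\begin{equation}\label{eq:optimism}
\begin{gathered}
v_P(A) \geq O_P(A) \text{ at all times,} \\
\text{with equality once $A$ has accepted $P$.}
\end{gathered}
\end{equation}

\subsection{Counting rejections}\label{subsection:count}

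\begin{lemma}\label{lemma:count}
Suppose that $(P, A)$ is dropped at timestep $t$. Let $\nu$ be a match with $P \succeq_A \nu_A$, none of whose pairs is dropped before $t$. Then $\nu$ is blocked by a pair $(Q, A)$ with $Q \succ_A P$.
\end{lemma}

\begin{proof}
Let $W = \{Q \in \mathbf{P} : \nu_Q \succ_Q A\}$. In $\nu$, the members of $W$ are matched to distinct acceptors other than $A$, so $|W| \leq m-1$.

Each $Q \in W$ is accepted by $A$ at most once in timesteps $1, \dots, t$. Indeed, $\nu_Q$ is on the list of $Q$ at the start of each of these timesteps, and once $A$ has accepted $Q$, \eqref{eq:optimism} gives
\begin{equation*}
v_Q(A) = O_Q(A) < O_Q(\nu_Q) \leq v_Q(\nu_Q),
\end{equation*}
so $Q$ does not choose $A$ again.

In $m$ of these timesteps, $A$ rejected $P$ and accepted a better proposer. Hence at least one such proposer $Q$ lies outside $W$. Since $Q \succ_A P \succeq_A \nu_A$, we have $\nu_Q \neq A$, and so $Q \notin W$ means that $A \succ_Q \nu_Q$. Thus $(Q, A)$ blocks $\nu$.
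\end{proof}

\subsection{Proof}\label{subsection:proof}

\emph{Play settles.} For each of the $nm$ pairs $(P, A)$, the estimate changes at most once and the count at most $m$ times. So in some timestep $\tau \leq nm(m+1) + 1$ no state changes. Since states determine actions, this timestep repeats forever. Let $\mu = \mu^\tau$. No pair of $\mu$ is ever dropped, because its proposal is made forever. At timestep $\tau$, every proposal is accepted and its estimate is already exact, as otherwise a state would change. Hence, if $(P, B)$ is never dropped, then $P$ proposes to $\mu_P$ while $B$ is on the list, and
\begin{equation}\label{eq:best}
O_P(\mu_P) = v_P(\mu_P) \geq v_P(B) \geq O_P(B).
\end{equation}

\emph{The match $\mu$ is stable.} Suppose that some acceptor $A$ belongs to a blocking pair, and let $P$ be the proposer whom $A$ likes best among those who block $\mu$ with $A$. Since $A \succ_P \mu_P$, \eqref{eq:best} shows that $(P, A)$ is dropped at some timestep. Lemma \ref{lemma:count} with $\nu = \mu$ gives a blocking pair $(Q, A)$ with $Q \succ_A P$, contrary to the choice of $P$.

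\emph{The match $\mu$ is optimal.} Let $\nu$ be any stable match. No pair of $\nu$ is ever dropped, since Lemma \ref{lemma:count}, applied to an earliest such pair, would show that $\nu$ is blocked. So for every proposer $P$, either $\nu_P = \emptyset$ or \eqref{eq:best} applies with $B = \nu_P$. In both cases $\mu_P \succeq_P \nu_P$.

Therefore $\mu$ is the POSM, and $\mu^t = \mu^*$ for all $t > nm(m+1)$. \hfill $\square$

\smallskip

\emph{Remark.} The proof uses neither a common starting time nor a common labeling of the acceptors. Suppose that each proposer breaks ties by a fixed private order and may sit out any timesteps up to time $T$, for instance by arriving late. Lemma \ref{lemma:count} is unaffected, and counting state changes after $T$ gives $\mu^t = \mu^*$ for all $t > T + nm(m+1)$.

\end{document}
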